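# The $l_0$ Norm Minimization of Residuals under Generalized $Z$-matrices: A Tight Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the number, or the total weight, of violated rows of a system $Ax\ge b$, $0\le x\le u$, where $A$ is a generalized $Z$-matrix with $m$ rows and $b>0$. We give a randomized polynomial-time algorithm with approximation ratio $O(\log(m\kappa))$, where $\kappa=\max\{1,\max_iA_{ii}u_i/b_i\}$. The retained rows and the bounds are satisfied exactly. In joint power and admission control, this bounds the number of rejected links for arbitrary channel gains. We also prove that some ratio $c_0\log m$ is NP-hard to achieve. This holds even for networks in the plane with path-loss exponent 4, polynomially bounded $\kappa$, bounded SINR targets, and link-dependent noise and power budgets. Thus the logarithmic order is optimal for polynomially bounded $\kappa$, unless NP $\subseteq$ BPP.

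**Key words.** $l_0$ norm minimization, generalized $Z$-matrix, least element, approximation algorithm, admission control

**AMS subject classifications.** 90C27, 68W25, 15B48

## 1 Introduction

Luo, Qin, Kong and Xiu [14] showed that nonnegative $l_0$ norm minimization is easy for a generalized $Z$-matrix and a nonnegative observation: if the system is feasible, its least element is the sparsest solution. They applied this to the second stage of joint power and admission control, where the transmitting links have already been chosen. The first stage, which decides the links to reject from an infeasible network, is another $l_0$ problem with the same kind of matrix [12]:

$$(R_0)\qquad \min\ \|(b-Ax)_+\|_{0,w}\quad\text{s.t.}\quad 0\le x\le u .$$

Here $b,u,w>0$ and $\|z\|_{0,w}=\sum_{i:z_i\ne0}w_i$. This problem is NP-hard, which raises two questions.

(1) Does the $Z$-structure still give a nearly sparsest residual in polynomial time?

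(2) What is the best ratio, and does the geometry of a wireless network improve it?

For general linear systems, minimizing the number of violated inequalities within $2^{\log^{1-\epsilon}m}$ is impossible in polynomial time unless NP has quasi-polynomial algorithms [1]. For admission control, the usual method is deflation, which solves a convex or an $l_q$ relaxation, removes a link, and repeats [12, 13, 15]. We know of no polylogarithmic guarantee on the number of links rejected by these or other methods.

The approximation literature has mostly treated the number of *admitted* links. In the plane this problem is NP-hard [2]. In fading metrics, Kesselheim [10] obtained a constant ratio, and Halldórsson and Tonoyan [9] obtained $O(\log^*\Delta)$ for weighted links, where $\Delta$ is the ratio of link lengths. The latter authors noted that no APX-hardness was then known for related geometric problems. Guarantees of this type do not control $(R_0)$, since they allow a constant fraction of the links to be rejected when one rejection would suffice.

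Three covering results are closer to ours. Wolsey's analysis of submodular cover [17] applies once the least powers are finite, but its ratio depends on the precision of the data. Kolliopoulos and Young [11] removed that dependence for *linear* covering constraints, using the knapsack-cover inequalities of Carr et al. [5]. Saha et al. [16] reduced the spectral radius of an undirected graph by hitting closed walks, allowing the target to be exceeded by a factor $1+\epsilon$.

We approximate $(R_0)$ within $O(\log(m\kappa))$ by a randomized polynomial-time algorithm, where

$$\kappa=\max\{1,\ \max_i A_{ii}u_i/b_i\}$$

(Theorem 3.6). No constraint is relaxed, and the ratio does not depend on the off-diagonal entries. We prove a lower bound of order $\log m$ for planar networks with path-loss exponent 4, link-dependent parameters and $\kappa=m^{O(1)}$ (Theorem 4.2). This answers both questions, up to constant factors, for polynomially bounded $\kappa$. We do not determine the best ratio for larger $\kappa$, and we have not optimized the constants.

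We use the round-or-cut approach of [5], implemented by multiplicative weights [3]. The new ingredient is the way cuts are found. When a rounding fails, we sample a walk in the graph of $A$ and cut it off as soon as it has collected a constant amount of the fractional solution. This device first makes the least powers finite and then meets the upper bounds exactly.

Section 2 expresses least elements by walks. Section 3 gives the algorithm. Section 4 treats admission control and proves the lower bound.

## 2 Generalized $Z$-matrices and Walks

All data are rational, and polynomial time means expected polynomial time in the input length.

**Definition 2.1** ([14]) *A matrix $A\in\mathbb R^{m\times n}$, $m\le n$, is a generalized $Z$-matrix if $A_{ij}\le0$ whenever $i\ne j$.*

We first normalize $(R_0)$. The variables $x_j$ with $j>m$ can be set to zero. A row with $A_{ii}u_i<b_i$ is always violated, so we discard it and set $x_i=0$. Assume that $m\ge2$ rows remain, indexed by $V=\{1,\dots,m\}$. Put

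$$q_i=\frac{x_i}{u_i},\qquad c_i=\frac{b_i}{A_{ii}u_i}\in[1/\kappa,1],\qquad F_{ij}=\frac{-A_{ij}u_j}{A_{ii}u_i}\ (i\ne j),\qquad F_{ii}=0 .$$

Row $i$ becomes $q_i\ge c_i+(Fq)_i$. Call $D\subseteq V$ *feasible* if some $q\in[0,1]^m$ satisfies every row outside $D$. We seek a feasible set of least weight $w(D)$.

If $F_{ij}\ge2\kappa$, rows $i$ and $j$ cannot hold together. Replacing $F_{ij}$ by $\min\{F_{ij},2\kappa\}$ therefore changes neither the feasible sets nor the principal submatrices they leave. With $R=\lceil m\kappa\rceil$ we may assume

$$0\le F_{ij}\le R,\qquad 1/R\le c_i\le1,\qquad 2\le m\le R .$$

A *walk* is a sequence $\omega=(i_0,\dots,i_t)$ in $V$ with $t=|\omega|\ge0$. Its *weight* is $F(\omega)=\prod_{r=1}^tF_{i_{r-1}i_r}$, and its *mass* is $\mu(\omega)=F(\omega)c_{i_t}$. Define, with values in $[0,\infty]$,

$$q_i(D)=\sum_{\omega\text{ from }i\text{ avoiding }D}\mu(\omega),\qquad Z(D)=\sum_{\omega\text{ avoiding }D}F(\omega).$$

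Both are nonincreasing in $D$. Also $q_i(D)\le Z(D)$, and $q_i(D)=0$ for $i\in D$. For $I=V\setminus D$, the sum $Z(D)$ is finite exactly when the spectral radius $\rho(F_{II})$ is below one. Equivalently, $\mathrm{Id}-F_{II}$ has a nonnegative inverse [4]. In that case $Z(D)$ and $q(D)$ are computed from this inverse.

The next lemma is the least element property in the language of walks.

**Lemma 2.2** *A set $D$ is feasible if and only if $q_i(D)\le1$ for all $i$. In that case $q(D)$ is the least nonnegative vector satisfying the rows outside $D$, it satisfies them with equality, and $Z(D)\le R$.*

*Proof.* Let $q\ge0$ satisfy the rows outside $D$. By induction on $t$, $q_i$ is at least the mass of the walks from $i$ that avoid $D$ and have at most $t$ steps. Hence $q\ge q(D)$. Splitting off the first step gives $q_i(D)=c_i+(Fq(D))_i$ for $i\notin D$, which proves the converse. Finally, $Z(D)\le\kappa\sum_iq_i(D)\le R$. $\square$

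Our random walks may be exponentially long. We only need the *trace* of a walk, which is the list of its distinct vertices in order of first visit.

**Lemma 2.3** *Let $G\ge0$ with $\rho(G)<1$, and let $f,g\ge0$. Give the walk $\omega=(i_0,\dots,i_t)$ probability proportional to $f_{i_0}G(\omega)g_{i_t}$, possibly conditioned on visiting a given vertex $v$. Then its trace can be sampled in polynomial time.*

*Proof.* Put $U_j=\{v_1,\dots,v_j\}$. The walks whose trace begins with $v_1,\dots,v_r$ have total measure

$$f_{v_1}\prod_{j<r}\big[(\mathrm{Id}-G_{U_jU_j})^{-1}G_{U_j,v_{j+1}}\big]_{v_j}\cdot\big[(\mathrm{Id}-G)^{-1}g\big]_{v_r}.$$

To impose a visit to $v$, subtract the corresponding measure with $v$ deleted. These numbers give the conditional probabilities of each next vertex and of the end of the trace. $\square$

## 3 Main Results

Fix a set $D^*$, unknown to the algorithm, and a number $W>0$ with $w(D^*)\le W$. Put

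$$V_0=\{v:w_v\le W/m\},\qquad V_1=\{v:W/m<w_v\le W\}.$$

Then $w(V_0)\le W$ and $D^*\subseteq V_0\cup V_1$. If $V_1$ is empty, then $V_0\supseteq D^*$ serves as the output. We assume that it is not.

Let $\Gamma=1024$ and $Y=\Gamma m$. A *rate vector* is a vector $y\ge0$ supported on $V_1$ with $w^\top y=\Gamma W$. It satisfies $\sum_vy_v\le Y$. We use the following terms for a given $y$.

- A vertex is *heavy* if $y_v\ge1/2$. The heavy vertices have total weight at most $2\Gamma W$.
- $y(\omega)$ is the sum of $y_v$ over the *distinct* vertices of $\omega$. The walk is *short* if $y(\omega)<1/2$, and *long* otherwise.
- A long walk is *minimal* if all its proper prefixes are short. Every long walk has a unique minimal long prefix $\sigma$. If $\sigma$ avoids the heavy vertices, then $y(\sigma)<1$.
- A *unit sample* contains each $v$ independently with probability $\min\{1,y_v\}$. A *full sample* is the union of $\lambda=\lceil C\ln R\rceil$ independent unit samples, where $C$ is a sufficiently large absolute constant.

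A full sample $S$ satisfies

$$\mathbb E\,w(S)\le\lambda\Gamma W,\qquad \Pr[\omega\text{ avoids }S]\le e^{-\lambda/2}\quad\text{for every long }\omega. \tag{3.1}$$

**Definition 3.1** *A test is a randomized procedure that, given a rate vector $y$, either stops with an output set or returns $a\in[0,1]^m$ with $a^\top y\le16$. A call is good if it stops or if $\sum_{v\in D^*\cap V_1}a_v\ge1$. The test is sound if, for every $y$, a call is good with probability at least $1/8$.*

The following is the usual multiplicative weights argument [3].

**Lemma 3.2** *A sound test can be made to stop within $t=\lceil256\,m\ln m\rceil$ calls with probability at least $15/16$.*

*Proof.* Start with $\pi_v=1$ for $v\in V_1$, and write $\Pi=\sum_v\pi_v$. Call the test with $y_v=\Gamma W\pi_v/(w_v\Pi)$. If it returns $a$, multiply each $\pi_v$ by $1+a_vW/(mw_v)\le2$. This multiplies $\Pi$ by

$$1+\frac{a^\top y}{\Gamma m}\le1+\frac1{64m}.$$

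The quantity $\Psi=\sum_{v\in D^*\cap V_1}(w_v/W)\ln\pi_v$ never decreases and is at most $\ln\Pi$. Since $\ln(1+z)\ge z/2$ on $[0,1]$, a good call that does not stop increases $\Psi$ by at least $1/(2m)$. So if none of the $t$ calls stops, the number of good calls is at most $2m\ln m+t/32<t/16$.

Each call is good with conditional probability at least $1/8$. By the Azuma–Hoeffding inequality, this event has probability at most $e^{-t/128}\le1/16$. $\square$

The first test makes the least element finite and polynomially bounded in $R$.

**Proposition 3.3** *Suppose that $0\le F_{ij}\le R$, $2\le m\le R$ and $Z(D^*)\le R$. There is a sound polynomial-time test whose output $D_0$ satisfies*

$$V_0\subseteq D_0,\qquad Z(D_0)\le16R,\qquad w(D_0)=O(W\log R).$$

*Proof.* Let $D$ consist of $V_0$, the heavy vertices and a full sample $S$. If $w(S)>8\lambda\Gamma W$, return $0$. This has probability at most $1/8$. Otherwise, if $Z(D)\le16R$, stop with $D$.

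In the remaining case consider

$$Z_s=\sum_{\omega\text{ avoiding }D}s^{|\omega|}F(\omega).$$

We find $s\in(0,1]$ with $16R\le Z_s<\infty$. Let $\rho$ be the spectral radius of $F$ restricted to $V\setminus D$. For $s\rho<1$, the function $Z_s$ is continuous and at least $1/(1-s\rho)$. At $s=1/(2R^2)$ it is at most $2m$. Hence $Z_{s_0}=16R$ for some $s_0\in[1/(2R^2),1]$, and $s_0\rho\le1-1/(16R)$. It follows that $Z_s$ is finite for $s\le s_0+1/(32R^3)$. So the least multiple $s$ of $1/(32R^3)$ with $Z_s\ge16R$ will do, and bisection finds it.

Draw a walk $\omega$ avoiding $D$ with probability $s^{|\omega|}F(\omega)/Z_s$. Let $\sigma=\omega$ if $\omega$ is short, and let $\sigma$ be its minimal long prefix otherwise. Return the indicator vector $a$ of the vertices of $\sigma$. Lemma 2.3 makes this efficient, and $a^\top y<1$.

A fixed short walk $\sigma$ is obtained with probability at most $F(\sigma)/(16R)$.

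Now fix a minimal long walk $\sigma$. Given $D$, its continuations, including the empty one, have total discounted weight at most $1+RZ_s$. So $\sigma$ is obtained with conditional probability at most $(R+1)F(\sigma)$, and only when it avoids $S$. By (3.1), its overall probability is at most $(R+1)e^{-\lambda/2}F(\sigma)$.

Summing over the walks that avoid $D^*$, we get

$$\Pr[\sigma\text{ is produced and avoids }D^*]\le Z(D^*)\Big(\frac1{16R}+(R+1)e^{-\lambda/2}\Big)\le\frac18 .$$

If $\sigma$ meets $D^*$, it does so in $V_1$, because it avoids $V_0$. The call is therefore good with probability at least $3/4$. $\square$

We now enforce the bounds $q_i\le1$. The difficulty is that an excess $q_i(D)-1$ may be exponentially small, so reducing it by constant factors may take too many rounds.

Let $D^*$ be feasible and let $D_0$ be as in Proposition 3.3. Given $y$, let $H$ consist of $D_0$ and the heavy vertices. For a row $i$, a set $E\supseteq H$ and $\Delta>0$, define

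$$\delta_i(E)=q_i(E)-1,\qquad d_{iv}(E)=q_i(E)-q_i(E\cup\{v\}),\qquad a^i(E,\Delta)_v=\min\Big\{1,\frac{d_{iv}(E)}\Delta\Big\}.$$

Thus $d_{iv}(E)$ is the mass of the walks from $i$ that avoid $E$ and visit $v$. Let $d^{\rm s}_{iv}(E)$ be the part due to short walks. Let $L_i(E)$ be the mass of all long walks from $i$ avoiding $E$. The union bound gives an inequality of knapsack-cover type:

$$q_i(E)-q_i(E\cup D^*)\ge\Delta\quad\Longrightarrow\quad\sum_{v\in D^*\cap V_1}a^i(E,\Delta)_v\ge1 . \tag{3.2}$$

Call row $i$ *ripe at $E$* if a unit sample $U$ gives $q_i(E\cup U)\le1$ with probability at least $1/20$. A row that is ripe at $E$ is ripe at every superset of $E$. A row that is not ripe at $E$ has $\delta_i(E)>0$.

**Lemma 3.4** *If row $i$ is not ripe at $E\supseteq H$ and $\Delta\ge\delta_i(E)$, then*

(a) $\sum_vy_v\min\{d^{\rm s}_{iv}(E),\Delta\}\le4\Delta$;

(b) $L_i(E)\le4\delta_i(E)$.

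*Proof.* For (a), write $d_v=d^{\rm s}_{iv}(E)$, $\bar d_v=\min\{d_v,\Delta\}$ and $M=\sum_vy_v\bar d_v$, omitting the vertices with $d_v=0$. Suppose that $M>4\Delta$.

For $v\in U$, let $f_v$ be the mass of the short walks from $i$ that avoid $E$ and meet $U$ exactly in $v$. Put $G=\sum_{v\in U}f_v\bar d_v/d_v$. Then $G\le q_i(E)-q_i(E\cup U)$. A short walk through $v$ avoids $U\setminus\{v\}$ with probability at least $1/2$, so $\mathbb EG\ge M/2$. Also $G\le\sum_{v\in U}\bar d_v$, so

$$\mathbb EG^2\le M^2+\Delta M\le\tfrac54M^2 .$$

The Paley–Zygmund inequality gives $\Pr[G\ge M/4]\ge1/20$. Since $M/4>\delta_i(E)$, the row is ripe, a contradiction.

For (b), $U$ meets each long walk with probability at least $1-e^{-1/2}>0.39$. It therefore removes at least a quarter of $L_i(E)$ with probability at least $(0.39-0.25)/0.75>1/20$. Since the row is not ripe, $L_i(E)/4<\delta_i(E)$. $\square$

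The second test rests on a dichotomy. Either $D^*$ meets a typical minimal long walk, which then supplies a cut, or the rounding removes mass that $D^*$ leaves. In the second case $D^*$ has spare room, and this strengthens (3.2).

**Proposition 3.5** *Let $D^*$ be feasible and let $D_0$ be as in Proposition 3.3. There is a sound polynomial-time test whose output is a feasible set of weight at most $w(D_0)+O(W\log R)$.*

*Proof.* Put $\varepsilon_i=\delta_i(H)/(16R^2Y)$. The test has four steps.

1. Draw independent full samples $S,S'$, and put $D=H\cup S$ and $D^+=D\cup S'$. If $w(S\cup S')>32\lambda\Gamma W$, return $0$. Otherwise, if $D^+$ is feasible, stop with it.
2. Choose $i$ with $q_i(D^+)>1$. Let $a^0=a^i(H,\delta_i(H))$ and $M_i=y^\top a^0$. If $M_i\le16$, return $a^0$. Otherwise perform step 3 or step 4, each with probability $1/2$.
3. Draw $v$ with probability $y_va^0_v/M_i$. Draw a walk $\omega$ from $i$ that avoids $H$ and visits $v$, with probability $\mu(\omega)/d_{iv}(H)$. If $\omega$ is long, return the indicator vector of its minimal long prefix $\sigma$. Otherwise return $0$.
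4. Let $a^1=a^i(D,\delta_i(D)+\varepsilon_i)$. Return $a^1$ if $y^\top a^1\le16$, and $0$ otherwise.

Every returned vector satisfies $a^\top y\le16$. The steps take polynomial time by Lemma 2.3.

*The dichotomy.* Fix any row $i$ that is not ripe at $H$ and has $M_i>16$. Write $\delta=\delta_i(H)$. The distribution in step 3 for this row does not depend on $S$ or $S'$. By Lemma 3.4(a),

$$\Pr[\omega\text{ is short}]=\frac1{M_i}\sum_vy_va^0_v\frac{d^{\rm s}_{iv}(H)}{d_{iv}(H)}\le\frac1{M_i}\sum_vy_v\min\Big\{1,\frac{d^{\rm s}_{iv}(H)}\delta\Big\}\le\frac14 .$$

Say that $i$ has *type I* if, with probability at least $1/2$, $\omega$ is long and $\sigma$ meets $D^*$. Otherwise it has *type II*. In that case, with probability at least $1/4$, $\omega$ is long and $\sigma$ avoids $D^*$.

Since $a^0_v/d_{iv}(H)\le1/\delta$, each walk $\omega$ is drawn with probability at most $\mu(\omega)Y/(16\delta)$. If $\sigma$ ends at $j$, its extensions avoiding $H$ have total mass $F(\sigma)q_j(H)\le16RF(\sigma)$. So $\sigma$ is obtained with probability at most

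$$\frac{RYF(\sigma)}\delta\le\frac{R^2Y\mu(\sigma)}\delta=\frac{\mu(\sigma)}{16\varepsilon_i}.$$

For a row of type II, the set $\mathcal P_i$ of minimal long walks from $i$ avoiding $H\cup D^*$ therefore has mass at least $4\varepsilon_i$.

*Exceptional events.* For each row $i$ consider the following events.

- Row $i$ is ripe at $D$, but $q_i(D^+)>1$. This has probability at most $(19/20)^\lambda$.
- Row $i$ is not ripe at $H$, and $L_i(D)>\varepsilon_i/Y$. By Lemma 3.4(b), (3.1) and Markov's inequality, this has probability at most $64R^2Y^2e^{-\lambda/2}$.
- Row $i$ has type II, and the walks of $\mathcal P_i$ that meet $S$ have mass less than $\varepsilon_i$. Then three quarters of the mass of $\mathcal P_i$ survives, which has probability at most $\frac43e^{-\lambda/2}$.

For large $C$, the union of these events over all rows has probability at most $1/16$. The weight check in step 1 fails with probability at most $1/16$. Suppose that none of this happens and that the test does not stop. Then the chosen row $i$ is not ripe at $D$, and hence not ripe at $H$.

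*Soundness.* If $M_i\le16$, the call is good by (3.2), because $q_i(H\cup D^*)\le1$. If $i$ has type I, step 3 makes the call good with conditional probability at least $1/4$.

Let $i$ have type II. The walks in $\mathcal P_i$ avoid $H\cup D^*$, and $S$ removes mass at least $\varepsilon_i$ from them. Hence

$$q_i(D\cup D^*)\le q_i(H\cup D^*)-\varepsilon_i\le1-\varepsilon_i .$$

So (3.2) applies with $E=D$ and $\Delta=\delta_i(D)+\varepsilon_i$. Separating short and long walks and using Lemma 3.4(a), we obtain

$$y^\top a^1\le4+YL_i(D)/\Delta\le5 .$$

Thus step 4 returns $a^1$, and the call is good.

Altogether a call is good with probability at least $\frac78\cdot\frac14>\frac18$. $\square$

We can now prove the main theorem.

**Theorem 3.6** *Let $A$ be a generalized $Z$-matrix with $m\ge2$ rows, and let $b,u,w>0$. A randomized polynomial-time algorithm finds $x$ with $0\le x\le u$ such that, with probability at least $7/8$,*

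$$\|(b-Ax)_+\|_{0,w}\le O(\log(m\kappa))\cdot\mathrm{OPT},$$

*where $\mathrm{OPT}$ is the optimal value of $(R_0)$. Every satisfied row holds with equality.*

*Proof.* Normalize as in Section 2. The discarded rows contribute equally to every solution, so it suffices to treat the normalized problem. If the empty set is feasible, take it.

Otherwise try $W=2^j\min_vw_v$ for all $j\ge0$ with $W\le2w(V)$. For each $W$, apply Lemma 3.2 to the test of Proposition 3.3 and, if it stops, to the test of Proposition 3.5. Keep the lightest feasible set $D$ found, with $V$ as a default. Return $x_i=u_iq_i(D)$, with all other variables zero.

The vectors returned by the tests have encoding length polynomial in the input, independently of $y$. Hence so do all the weights in Lemma 3.2, and the running time is polynomial.

Let $D^*$ be optimal. One trial has $w(D^*)\le W\le2w(D^*)$, and $Z(D^*)\le R$ by Lemma 2.2. In this trial both tests stop with probability at least $7/8$, and then $w(D)=O(w(D^*)\log R)$. The rows outside $D$ hold with equality by Lemma 2.2. The other rows have $x_i=0$ and are violated. $\square$

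**Remark 3.7** Since satisfied rows hold with equality, the same ratio applies to minimizing $\|b-Ax\|_{0,w}$ over the box.

Removing the dependence on $\kappa$ would have consequences elsewhere. If $F$ is the adjacency matrix of a digraph and $c_i=2^{-m}$, the feasible sets are exactly the feedback vertex sets. The classical ratio for that problem is $O(\log m\log\log m)$ [8].

The first test alone gives a bound for the vertex deletion problem of [16], with only logarithmic dependence on the tolerance.

**Corollary 3.8** *Let $M\in\mathbb R^{m\times m}$, $m\ge2$, be symmetric and nonnegative with zero diagonal, and let $0<\epsilon\le1$. Let $D^*$ be a lightest index set whose deletion leaves spectral radius at most 1. With probability at least $7/8$, one can find in polynomial time a set of weight $O(\log(m/\epsilon))\,w(D^*)$ whose deletion leaves spectral radius below $1+\epsilon$.*

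*Proof.* Put $F_{ij}=\min\{2,M_{ij}/(1+\epsilon)\}$ and $R=\lceil2m/\epsilon\rceil$. By symmetry, $Z(D^*)\le m(1+\epsilon)/\epsilon\le R$. If $Z(\emptyset)<\infty$, return the empty set. Otherwise apply Proposition 3.3, trying $W$ as above. The remaining symmetric submatrix of $F$ has spectral radius below one, so it contains no truncated entry. $\square$

## 4 An Application

Consider $m$ links. Let $g_{ij}\ge0$ be the gain from transmitter $j$ to receiver $i$, with $g_{ii}>0$. Link $i$ has noise $\eta_i>0$, power budget $\bar p_i>0$, and signal to interference plus noise ratio (SINR) target $\gamma_i>0$. It is supported by the powers $0\le p\le\bar p$ if

$$g_{ii}p_i\ge\gamma_i\Big(\eta_i+\sum_{j\ne i}g_{ij}p_j\Big). \tag{4.1}$$

Minimizing the number or weight of unsupported links is an instance of $(R_0)$ with

$$\kappa=\max\Big\{1,\ \max_i\frac{g_{ii}\bar p_i}{\gamma_i\eta_i}\Big\}.$$

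This is the largest factor by which a link can exceed its target in the absence of interference. Theorem 3.6 and Lemma 2.2 give the following.

**Corollary 4.1** *For arbitrary gains, the minimum weight of rejected links can be approximated within $O(\log(m\kappa))$ in randomized polynomial time. All admitted links meet their targets and budgets, with the componentwise least powers that support them.*

Planar geometry does not improve this order.

**Theorem 4.2** *There is a constant $c_0>0$ such that approximating the minimum number of rejected links within $c_0\log m$ is NP-hard. This holds when all transmitters and receivers are points of a polynomially bounded integer grid in the plane, $g_{ij}$ is the distance to the power $-4$, $1\le\gamma_i\le2^{16}$, and $\kappa=m^{O(1)}$. The noise, budget and target may depend on the link.*

*Proof.* Take a Set Cover instance with elements $1,\dots,N$ and sets $B_1,\dots,B_M$ that cover them. Put $h=\max\{N,M,2\}$ and

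$$K=C_2h^3,\qquad \ell=8K^8,\qquad L=(N+1)K\ell/2,\qquad \tau=2^{-13}h^{-4}.$$

The integer constant $C_2\ge16$ is chosen below. Implied constants do not depend on it.

*Construction.* Each set $B_j$ gets a *wire* of $L+1$ links. For $r=0,\dots,L$, its $r$-th link has transmitter $(j\ell,2r)$, receiver $(j\ell+1,2r)$, nominal power $1$ and noise $\eta=1/(800L^2)$.

Each element $e$ gets a link $(e,j)$ for $j=0$ and for every $j$ with $e\in B_j$. This link has transmitter $(j\ell+\ell/8,\ eK\ell)$, receiver $(j\ell+\ell/K,\ eK\ell)$, nominal power $K^3\ell$ and noise $\nu=K^3\ell^{-3}$. We call $(e,0)$ the *terminal* of $e$.

Denote the nominal powers by $p_i$, and put

$$T_i=\eta_i+\sum_{j\ne i}g_{ij}p_j,\qquad\gamma_i=g_{ii}p_i/T_i .$$

A terminal has budget $(1-\tau)p_i$. Every other link has budget $p_i$.

Consider the Markov chain that moves from $i$ to $j\ne i$ with probability $g_{ij}p_j/T_i$ and dies with probability $\eta_i/T_i$. Suppose that the links in $D$ are rejected. Dividing (4.1) by $g_{ii}p_i$ shows that the least power of link $i$ is $p_i$ times the probability that the chain, started at $i$, dies before visiting $D$. Hence

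$$D\text{ is feasible}\iff\text{from every terminal the chain visits }D\text{ with probability at least }\tau. \tag{4.2}$$

*Estimates.* A wire produces interference $O(d^{-3})$ at horizontal distance $d\ge1$. The following bounds hold with $\zeta=C_1h^4/K^3$, for an absolute constant $C_1$.

(i) At a wire receiver, the other transmitters of the same wire contribute between $1/25$ and $1/7$. All remaining transmitters contribute $O(h^2K^3\ell^{-3})$, which is at most $\zeta\eta$.

(ii) At the receiver of $(e,j)$, the other links of $e$ contribute at most $2(8/7)^4\nu\sum_{r\ge1}r^{-4}\le4\nu$. If $j\ge1$, wire $j$ is at distance $\ell/K$ and contributes between $\nu/4$ and $2\nu$. The other wires contribute $O(\nu/K^3)$, and the other elements contribute $O(h^2\nu/K^4)$. These last two amounts total at most $\zeta\nu$.

Choose $C_2$ so that $\zeta<\tau$. Then $1/25\le T_i\le1/6$ on wires, and $\nu\le T_i\le8\nu$ on element links. Wire links have length $1$, and element links have length between $\ell/16$ and $\ell/8$. It follows that $1\le\gamma_i\le2^{16}$ and $\kappa\le\max_iT_i/\eta_i=O(L^2)$. The number of links is at least $L$ and at most $h^{O(1)}$.

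*A cover gives a feasible set.* For each set of the cover, reject link $r=0$ of its wire. Fix an element $e$ and a chosen set $B_j\ni e$. From the terminal, the chain moves to $(e,j)$ with probability at least $(2h)^{-4}/8$. From there it enters wire $j$ with probability at least $1/32$.

The steps within the wire follow a reversible walk with conductances $(1+4(r-r')^2)^{-2}$. Their sum over ordered pairs is at most $(L+1)/7$, and every effective resistance is at most $25L$. The commute time between two vertices is the product of this sum and their effective resistance [6]. So the walk reaches $r=0$ in expected time at most $8L^2$.

By (i), each step dies or leaves the wire with probability at most $50\eta$. The chain therefore reaches $r=0$ with probability at least $1-400\eta L^2=1/2$. The product of the three lower bounds is $\tau$, so (4.2) holds.

*A feasible set gives a cover.* Let $\Sigma_e$ consist of the links of $e$ and the wires of all sets containing $e$. By (i) and (ii), at every link of $\Sigma_e$ the probability of leaving $\Sigma_e$ is at most $\zeta$ times the probability of dying. The chain started at the terminal thus leaves $\Sigma_e$ with probability at most $\zeta<\tau$.

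By (4.2), a feasible set $D$ meets every $\Sigma_e$. Replace each rejected link of wire $j$ by $B_j$, and each rejected link of an element by any set containing that element. This gives a cover of size at most $|D|$.

The two optimal values are therefore equal. It is NP-hard to approximate Set Cover within a suitable constant times the logarithm of the instance size [7]. Since $m\le h^{O(1)}$, the theorem follows. $\square$
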